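# Pure Binary MIP Relaxations of Bounded Polynomial and Trigonometric Constraints with a Constant Number of Rows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We construct mixed integer linear relaxations of nonlinear constraints in which the number of linear constraints does not depend on the accuracy. Let $L=\log_2(1/\varepsilon)$. The folding constructions of Gomez Abejon reach error $\varepsilon$ with $\Theta(L)$ binary variables, $\Theta(L)$ continuous variables and $\Theta(L)$ constraints. We show that every fixed bounded semialgebraic set in $\mathbb R^d$ with rational data has a relaxation with absolute error $\varepsilon$ that uses one equation, $d+1$ inequalities, no auxiliary continuous variables and $O(L\,2^{\log^*L})$ binary variables, where $\log^*$ is the iterated logarithm. For the circle, this number of variables is optimal up to a factor $O(2^{\log^*L})$. One turn of a helix of bounded radius, and the cosine on $[0,2\pi]$, can be treated with an extra factor $\log L$.

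We also prove two limits. Any relaxation of the circle with $o(L)$ inequalities needs asymptotically more than 2.5 times as many binary variables as folding. If a conical surface is approximated with relative error all the way to its apex, then $\Omega(L)$ inequalities are necessary for any number of binary variables. Finally, we apply the construction to AC optimal power flow. Our formulations have long coefficients, and the results concern their size only.

# Chapter 1. Introduction

## 1.1 Literature Review

### 1.1.1 Compact Relaxations of Nonlinear Constraints

A bounded nonconvex constraint can be relaxed by covering its feasible region with polytopes and selecting one of them with binary variables. The formulations of Vielma and Nemhauser [21] use logarithmically many binary variables for this purpose, but keep a continuous variable for every vertex. For special constraints the whole formulation can be logarithmic. Examples are binary expansions of products [9, 13, 2] and the sawtooth relaxation of the parabola [3].

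Gomez Abejon [12] obtains such formulations for the conical surface $x_3=\sqrt{x_1^2+x_2^2}$ and for the helix, by adapting the polyhedral approximation of Ben-Tal and Nemirovski [5]. With $v$ binary variables, his *folding construction* for the conical surface has error $O(4^{-v})$, and he proves that the number of binary variables is optimal. Thus $v=L/2+O(1)$. He applies these relaxations to optimal power flow (OPF), for which Bienstock and Muñoz [6] had proposed binary expansions.

In all of these formulations, each further digit of accuracy also brings new continuous variables and new constraints. The lower bound in [12] counts only disjunctions, so it leaves open whether these are needed.

### 1.1.2 Arithmetic with Binary Variables

A bounded system of integer linear equations can be aggregated into one equation [7]. A constant number of constraints is therefore easy to obtain if all auxiliary quantities are written in binary. The difficulty is the number of binary variables that this takes.

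Expanding the continuous variables of a folding construction takes order $L^2$ bits, and so does linearizing all products of digits [10]. A better approach is to encode a Boolean circuit for multiplication gate by gate. With the algorithm of Harvey and van der Hoeven [15] this gives $O(L\log L)$ binary variables. We know of no smaller earlier formulation.

Our construction uses the fact that a linear form costs no variables, however many terms it has. Its ingredients come from computer arithmetic:

- Multiplication through Chinese remainders appears in Schönhage [20].
- Residues are computed as weighted sums of bits by Beame, Cook and Hoover [4].
- The closest precedent for our recursion is due to Lempel, Seroussi and Winograd [16]. They obtain a bound involving $\log^*$ for the bilinear complexity of multiplication in finite fields.
- For angles we use the arithmetic-geometric mean method of Salamin and Brent (see [8]).

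In the bilinear model, modular linear maps are free. In an integer program every congruence needs a quotient, which has to be paid for in binary variables.

## 1.2 Contributions

We call a formulation *pure* if all of its auxiliary variables are binary.

1. Every fixed bounded semialgebraic set in $\mathbb R^d$ with rational data has a pure relaxation with absolute error $\varepsilon$, one equation, $d+1$ inequalities and $O(L\,2^{\log^*L})$ binary variables (Theorem 3.2). For the conical surface with $x_3$ between fixed positive bounds, the error can be taken to be relative, as in [12].

2. For every fixed $k$, the same sets have pure relaxations with $O(L)$ binary variables and $O(L\log^{(k)}L)$ constraints, where $\log^{(k)}$ is the logarithm applied $k$ times (Theorem 3.3). Hence the auxiliary continuous variables can be removed while keeping the order of the number of variables in [12].

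3. One turn of the helix with bounded radius, and the graph of the cosine on $[0,2\pi]$, have pure relaxations with absolute error $\varepsilon$, at most six constraints and $O(L\log L\cdot2^{\log^*L})$ binary variables (Theorem 3.4).

4. A relaxation of the unit circle with error $\varepsilon$, $v$ binary variables and $m$ inequalities satisfies $v+m\ge L-6$ and $v\log_23+8m\ge 2L-31$ (Theorem 3.5). For the conical surface with its apex and relative error $\varepsilon$, we have $m\ge L/2-3$ for every $v$ (Theorem 3.6).

We do not determine whether the factor $2^{\log^*L}$ can be replaced by a constant.

## 1.3 Outline

Chapter 2 fixes the definitions and reduces the problem to describing sets of integers. Chapter 3 contains the constructions and the lower bounds. Chapter 4 applies the constructions to OPF, and Chapter 5 discusses the remaining questions.

# Chapter 2. Preliminaries

## 2.1 MIP Relaxations of Nonlinear Constraints

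Throughout, $\log$ has base 2, $0<\varepsilon\le 1/2$, and $|\cdot|$ is the Euclidean norm. Let $\tau_0=1$ and $\tau_{j+1}=2^{\tau_j}$. Then $\log^*n$ is the least $j$ with $n\le\tau_j$. We write
$$\varphi(n)=n\,2^{\log^*n},$$
and note that $\varphi(Cn)=O(\varphi(n))$ for every constant $C$.

A *formulation* is a finite system of linear equations and inequalities in the original variables $x\in\mathbb R^d$, auxiliary continuous variables $u$, and binary variables $z\in\{0,1\}^v$. As in [12], the requirement that $z$ be binary is not counted as a constraint. Let $R_z$ be the polyhedron of all $x$ that are feasible for a given $z$, and let $R=\bigcup_zR_z$.

**Definition 2.1 (Relaxation).** The formulation is an *$\varepsilon$-relaxation* of $X\subseteq\mathbb R^d$ if $X\subseteq R$ and every point of $R$ is within distance $\varepsilon$ of $X$.

A set is *semialgebraic with rational data* if it is a Boolean combination of finitely many sets $\{P\ge0\}$, where each $P$ is a polynomial with integer coefficients. By the Tarski–Seidenberg theorem, this class is closed under coordinate projections [1, Chapter 2]. We may therefore use real quantifiers when defining such sets.

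## 2.2 Binary Descriptions

**Definition 2.2 (Binary Description).** A *binary description* of a finite set $G\subseteq\mathbb Z^k$ is a representation
$$G=\{g_0+Dz:\ z\in\{0,1\}^v,\ Az=b\}$$
with integer data. Its *cost* is $v$.

Descriptions will be assembled with the following rules.

- An integer ranging over $2^s$ consecutive values costs $s$.
- An integer linear equation among quantities already introduced costs nothing.
- Requiring a tuple of such quantities to lie in $G$ costs as much as a description of $G$. We take a fresh copy of the description and equate its output with the tuple.
- Every finite $G$ has a description of cost $|G|$, with one variable per element and the variables summing to one. We call this *enumeration*.

**Proposition 2.1.** *Let $G\subseteq\mathbb Z^k$ have a description of cost $v$, and let $\Phi:\mathbb R^k\to\mathbb R^d$ be affine. Suppose that every point of $X$ is within $\eta$ of $\Phi(G)$, and that every point of $\Phi(G)$ is within $\eta$ of $X$. Then $X$ has a pure $2d^2\eta$-relaxation with $v$ binary variables, one equation and $d+1$ inequalities.*

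**Proof.** We first aggregate the equations, as in [7]. Choose an integer $M\ge2$ with $|A_jz-b_j|<M$ for every row $j$ and every binary $z$. Put $y=\Phi(g_0+Dz)$, which is an affine expression in $z$, and impose
$$\sum_jM^j(A_jz-b_j)=0,\qquad x_i-y_i\ge-\eta\quad(1\le i\le d),\qquad\sum_{i=1}^d(x_i-y_i)\le d\eta.\tag{2.1}$$
If the equation holds and $Az\ne b$, the first nonzero residual must be divisible by $M$, which is impossible. So the equation is equivalent to $Az=b$.

The inequalities hold whenever $|x-y|\le\eta$, and hence $X\subseteq R$. Conversely, they imply $|x_i-y_i|\le(2d-1)\eta$ for all $i$. The distance from $x$ to $X$ is then at most $\eta+(2d-1)\sqrt d\,\eta\le2d^2\eta$. $\square$

# Chapter 3. Residue Constructions

## 3.1 Integer Products

We begin with the set
$$\mathcal M_n=\{(a,b,ab):\ a,b\in\mathbb Z,\ 0\le a,b<2^n\}.$$
For $n\ge2$, let $p_1<\dots<p_t$ be the first $t$ primes, where $t$ is minimal subject to $p_1\cdots p_t\ge4^n$. Put $n_i=\lceil\log p_i\rceil$, and let $r_{ij}\in[0,p_i)$ be the remainder of $2^j$ modulo $p_i$. Consider the following system, in which (b) and (c) are imposed for every $i\le t$:

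$$
\begin{aligned}
&\text{(a)}\quad a=\sum_{j=0}^{n-1}2^j\alpha_j,\qquad b=\sum_{j=0}^{n-1}2^j\beta_j,\qquad c=\sum_{j=0}^{2n-1}2^j\gamma_j,\qquad\alpha_j,\beta_j,\gamma_j\in\{0,1\}\\[4pt]
&\text{(b)}\quad\begin{cases}
\sum_jr_{ij}\alpha_j=a_i+p_iq_i\\
\sum_jr_{ij}\beta_j=b_i+p_iq_i'\\
\sum_jr_{ij}\gamma_j=c_i+p_iq_i''
\end{cases}\\[4pt]
&\text{(c)}\quad(a_i,b_i,c_i)\in\mathcal M_{n_i}.
\end{aligned}\tag{3.1}
$$

Each quotient $q_i,q_i',q_i''$ is written as $-4p_i$ plus a binary number with $\lceil\log(4p_i+2n+1)\rceil$ digits. It can therefore take every integer value in $[-4p_i,2n]$.

The reduced weights $r_{ij}$ are what keeps the system small. With the weights $2^j$, each quotient would need order $n$ bits. With the weights $r_{ij}$ it needs $O(\log n)$ bits, and there are only $O(n/\log n)$ primes. The conditions (c) are exponentially smaller instances of the original problem.

**Theorem 3.1.** *The set $\mathcal M_n$ has a binary description of cost $O(n\,2^{\log^*n})$.*

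**Proof.** We first check that the triples $(a,b,c)$ allowed by (3.1) are exactly those of $\mathcal M_n$. In any solution, (a) and (b) give $a\equiv a_i$, $b\equiv b_i$ and $c\equiv c_i$ modulo $p_i$. By (c), every $p_i$ divides $c-ab$. Since $|c-ab|<4^n\le p_1\cdots p_t$, we have $c=ab$.

Conversely, let $(a,b,c)\in\mathcal M_n$. Take $a_i,b_i\in[0,p_i)$ to be the remainders of $a,b$, and let $c_i=a_ib_i$. Then (c) holds, and the quotients determined by (b) are integers. The left sides in (b) lie in $[0,2np_i]$, and $a_i,b_i,c_i$ lie in $[0,p_i^2)$. So the quotients lie in $[-4p_i,2n]$.

We now count variables. Chebyshev's estimates state that the product of the primes up to $x$ is $2^{\Theta(x)}$ and that their number is $\Theta(x/\log x)$ [14, Chapter XXII]. Hence $p_t=O(n)$ and $t=O(n/\log n)$. By the minimality of $t$, we also have $\sum_in_i\le2n+\log p_t+t$. There is therefore an integer $C\ge1$ such that, for all $n\ge2$, parts (a) and (b) cost at most $Cn$ and
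$$n_i\le\log n+C,\qquad\sum_in_i\le2n\Big(1+\frac C{\log n}\Big).\tag{3.2}$$

Define $T_0=2C+2$ and $T_{j+1}=2^{T_j-C}$. The numbers $U_j=T_j-2C$ satisfy $U_0=2$ and
$$U_{j+1}=2^{U_j+C}-2C\ge2^{U_j}.$$
Consequently $T_j$ is increasing, $T_j\ge\tau_j$, and $\sum_j1/\log T_j$ converges.

We describe $\mathcal M_n$ by enumeration if $n\le T_0$, and recursively by (3.1) otherwise. If $T_j<n\le T_{j+1}$, then (3.2) gives $n_i\le T_j$, so the recursion terminates. Let $\mu(n)$ be the resulting cost, and put $\rho_j=\max_{1\le n\le T_j}\mu(n)/n$. For $T_j<n\le T_{j+1}$,
$$\mu(n)\le Cn+\sum_i\mu(n_i)\le Cn+2n\Big(1+\frac C{\log T_j}\Big)\rho_j.$$
It follows that
$$\rho_{j+1}+C\le2\Big(1+\frac C{\log T_j}\Big)(\rho_j+C).$$
The product of the factors $1+C/\log T_j$ converges, so $\rho_j=O(2^j)$. Since $n\le T_{\log^*n}$, we obtain $\mu(n)=O(\varphi(n))$. $\square$

## 3.2 Lorentz Cone Surface and Other Polynomial Constraints

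Exact products allow us to test any fixed polynomial condition on integers.

**Lemma 3.1.** *Let $Y\subseteq\mathbb R^k$ be a fixed semialgebraic set with rational data. Then $Y\cap\mathbb Z^k\cap[-2^n,2^n)^k$ has a description made of $O(1)$ copies of sets $\mathcal M_s$ with $s=O(n)$, together with $O(n)$ further binary variables. In particular, it has a description of cost $O(\varphi(n))$.*

**Proof.** The coordinates cost $k(n+1)$. Suppose that $a,b\in[-2^s,2^s)$ are integers already introduced. If we impose $(a+2^s,b+2^s,c)\in\mathcal M_{s+1}$, then $ab=c-2^s(a+b)-4^s$ is an affine expression in the binary variables.

Write $Y$ as a Boolean combination of conditions $P_1\ge0,\dots,P_h\ge0$. A constant number of the products above makes every $P_j$ an affine expression, and $|P_j|<2^s$ for some $s=O(n)$. Equate $P_j+2^s$ with a binary number of $s+1$ digits. Its leading digit $\sigma_j$ equals one exactly when $P_j\ge0$. Membership in $Y$ now says that $(\sigma_1,\dots,\sigma_h)$ belongs to a fixed subset of $\{0,1\}^h$, which we impose by enumeration. $\square$

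**Theorem 3.2.** *Let $X\subseteq\mathbb R^d$ be a fixed nonempty bounded semialgebraic set with rational data. Then $X$ has a pure $\varepsilon$-relaxation with one equation, $d+1$ inequalities and $O(L\,2^{\log^*L})$ binary variables. The implied constant depends on $X$.*

**Proof.** The set
$$Y=\{(g,Q)\in\mathbb R^{d+1}:\ \exists x\in X,\ |g-Qx|\le d\}$$
is semialgebraic with rational data, and it does not depend on $\varepsilon$. Let $Q$ be the least power of two with $Q\ge2d^3/\varepsilon$, and put $G=\{g\in\mathbb Z^d:(g,Q)\in Y\}$.

Since $X$ is bounded, the coordinates of these points have $L+O(1)$ bits. Lemma 3.1, with an equation fixing $Q$, gives a description of $G$ of cost $O(\varphi(L))$.

Every point of $G/Q$ is within $d/Q$ of $X$ by definition. Every $x\in X$ is within $d/Q$ of $G/Q$, as we see by rounding $Qx$. Proposition 2.1 with $\eta=d/Q$ completes the proof. $\square$

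For the unit circle this gives three inequalities and one equation at every accuracy. For the conical surface, the error in [12] is relative to $x_3$, and we can obtain the same kind of guarantee away from the apex.

**Corollary 3.1.** *Fix rationals $0<K'\le K$. The set $\{x:\ x_3=\sqrt{x_1^2+x_2^2},\ K'\le x_3\le K\}$ has a pure relaxation with one equation, four inequalities and $O(L\,2^{\log^*L})$ binary variables, all of whose points satisfy*
$$(1-\varepsilon)x_3\le\sqrt{x_1^2+x_2^2}\le(1+\varepsilon)x_3.\tag{3.3}$$

**Proof.** Apply Theorem 3.2 with error $\varepsilon'=\varepsilon\min\{K',1\}/4$. Every feasible point has $x_3\ge K'/2$ and $\big|\sqrt{x_1^2+x_2^2}-x_3\big|\le2\varepsilon'\le\varepsilon x_3$. $\square$

**Remark 3.1.** The construction is explicit. Before aggregation it has $O(\varphi(L))$ equations with coefficients of $O(L)$ bits. For fixed $X$, the formulation can thus be written down in time polynomial in $L$, and its coefficients have $O(L\varphi(L))$ bits.

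### 3.2.1 Formulations with linearly many variables

The factor $2^{\log^*L}$ arises because the total number of digits roughly doubles at each level of the recursion. We can stop after a constant number of levels if we accept more inequalities.

**Theorem 3.3.** *Let $X$ be as in Theorem 3.2 and fix $k\ge1$. As $\varepsilon\to0$, the set $X$ has pure $\varepsilon$-relaxations with $O(L)$ binary variables and $O(L\log^{(k)}L)$ constraints. The implied constants depend on $X$ and $k$.*

**Proof.** By Lemma 3.1, it suffices to replace a constant number of descriptions of sets $\mathcal M_n$ with $n=\Theta(L)$. Run the recursion of Theorem 3.1 for only $k+2$ levels, still using enumeration for widths at most $T_0$.

By (3.2), the sum of the widths grows by at most a constant factor per level. All levels together therefore cost $O(n)$. There remain $O(n)$ conditions of the form $(a',b',c')\in\mathcal M_w$, whose widths $w$ sum to $O(n)$. Iterating the first bound in (3.2) shows that each of these widths is at most $\log^{(k+2)}n+O(1)$.

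Write each remaining triple with $4w$ binary digits $\zeta$. For every pattern $\bar\zeta$ that represents an incorrect product, add the inequality
$$\sum_{j:\bar\zeta_j=0}\zeta_j+\sum_{j:\bar\zeta_j=1}(1-\zeta_j)\ge1,$$
which excludes that pattern and no other. The number of inequalities per triple is at most
$$16^w=O\big((\log^{(k+1)}n)^4\big)=O(\log^{(k)}n).$$
We keep these inequalities and treat the equations as in (2.1). $\square$

## 3.3 Helix Construction

We turn to the helix of [12], with its radius bounded by a constant $K$:
$$H_K=\{(r\cos\alpha,\ r\sin\alpha,\ r,\ \alpha):\ 0\le r\le K,\ 0\le\alpha\le2\pi\}.$$
This set is not semialgebraic, but the angle can be recovered by a short chain of semialgebraic steps.

For $\operatorname{Re}k>0$, let $\operatorname{AGM}(1,k)$ be the common limit of the iteration $(a,b)\mapsto((a+b)/2,\sqrt{ab})$ started at $(1,k)$. All square roots and logarithms are principal. We use the classical estimate
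$$\frac{\pi}{2\operatorname{AGM}(1,k)}=\ln\frac4k+O\Big(|k|^2\ln\frac4{|k|}\Big)\qquad\big(\operatorname{Re}k>0,\ |k|\le\tfrac12\big).\tag{3.4}$$
It follows from Gauss's formula for the complete elliptic integral and the logarithmic series of that integral [19, (19.8.5) and (19.12.1)]. That identity extends from real $k$ to the half disc because both sides are holomorphic there.

Let $p$ be a large integer, and put $Q=2^p$, $h=\lceil\log p\rceil$ and $J=2h+2$. In the following system $A_j,B_j,Z$ are Gaussian integers and $S,T$ are integers:

$$
\begin{aligned}
&\text{(a)}\quad A_0=Q^2,\qquad|B_0-Qw|\le1\ \text{ for some $w$ with }|w|=1,\ 0\le\operatorname{Im}w\le\operatorname{Re}w\\[2pt]
&\text{(b)}\quad\big|A_{j+1}-\tfrac12(A_j+B_j)\big|\le1,\qquad\big|B_{j+1}-\sqrt{A_jB_j}\big|\le1\qquad(0\le j<J)\\[2pt]
&\text{(c)}\quad0\le S\le Q,\qquad\big|Z-S(B_0/Q)^8\big|\le1,\qquad A_J\ne0,\qquad\big|T+Q\operatorname{Im}(Q^2/A_J)\big|\le1.
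\end{aligned}\tag{3.5}
$$

The numbers $w$ allowed in (a) are exactly $e^{i\alpha/8}$ with $\alpha\in[0,2\pi]$.

**Lemma 3.2.** *Let $p$ be sufficiently large, and suppose that (a) and (b) hold with $w=e^{i\alpha/8}$. Then $|A_j|,|B_j|\le2Q^2$ for all $j$, $A_J\neq0$, and*
$$\big|\alpha+4\pi\operatorname{Im}(Q^2/A_J)\big|=O(p^52^{-p}).$$

**Proof.** Let $(a_j,b_j)$ be the exact iteration started at $(Q^2,Qw)$. It stays in the sector $0\le\arg\le\pi/4$, where
$$|a+b|\ge\cos(\pi/8)(|a|+|b|)\ge0.9(|a|+|b|).\tag{3.6}$$
By induction, $0.9^jQ\le|a_j|,|b_j|\le Q^2$.

We first show that $J$ steps suffice for convergence. Put $r_j=b_j/a_j$, $\lambda_j=\big|\ln|r_j|\big|$ and $\psi_j=|\arg r_j|\le\pi/4$. We have $r_{j+1}=2\sqrt{r_j}/(1+r_j)$. The triangle inequality and (3.6) give
$$1/\cosh(\lambda_j/2)\le|r_{j+1}|\le1/0.9,$$
so $\lambda_{j+1}\le\max\{\lambda_j/2,1\}$. As $\lambda_0\le p$, we get $\lambda_h\le1$.

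Next let $\kappa_j=|1-r_j|/|1+r_j|$. A direct calculation gives
$$\kappa_j^2=\frac{\cosh\lambda_j-\cos\psi_j}{\cosh\lambda_j+\cos\psi_j},\qquad
\kappa_{j+1}=\left|\frac{1-\sqrt{r_j}}{1+\sqrt{r_j}}\right|^2=\frac{\cosh(\lambda_j/2)-\cos(\psi_j/2)}{\cosh(\lambda_j/2)+\cos(\psi_j/2)}.$$
The first fraction increases with both $\lambda_j$ and $\psi_j$. Hence $\kappa_{j+1}\le\kappa_j^2$, and evaluating it at $(1,\pi/4)$ shows that $\kappa_h^2<1/2$. Therefore $\kappa_J\le2^{-2^{h+1}}\le4^{-p}$.

Write $\mathsf m=\operatorname{AGM}(1,w/Q)$. Since $|a_{j+1}-a_j|\le\kappa_jQ^2$, we have $|a_J/Q^2-\mathsf m|\le2\cdot4^{-p}$. By (3.4), $|1/\mathsf m|=O(p)$ and $\operatorname{Im}(1/\mathsf m)=-\alpha/(4\pi)+O(p4^{-p})$. Thus
$$|Q^2/a_J|=O(p),\qquad\operatorname{Im}(Q^2/a_J)=-\frac\alpha{4\pi}+O(p^24^{-p}).\tag{3.7}$$

It remains to control the rounding. Let $e_j=\max\{|A_j/a_j-1|,\,|B_j/b_j-1|\}$. We claim that $e_j\le4^j/Q$ for $j\le J$. This holds for $j=0$. For large $p$ we also have $4^J/Q\le256p^42^{-p}\le0.1$.

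Assume the claim for some $j<J$. By (3.6), the mean $(A_j+B_j)/2$ differs from $a_{j+1}$ by at most $2e_j|a_{j+1}|$. We can write $A_jB_j=a_jb_j(1+s)$ with $|s|\le2.1e_j$. The argument of $a_jb_j$ lies in $[0,\pi/2]$, so the branch cut is not crossed and $\sqrt{A_jB_j}=b_{j+1}\sqrt{1+s}$. Moreover,
$$|\sqrt{1+s}-1|=\frac{|s|}{|1+\sqrt{1+s}|}\le2e_j.$$
Adding the rounding error allowed in (b), we obtain
$$e_{j+1}\le2e_j+0.9^{-(j+1)}/Q\le4^{j+1}/Q.$$
This proves the claim. The lemma now follows from $e_J=O(p^42^{-p})$ and (3.7). $\square$

**Theorem 3.4.** *For fixed $K>0$, the set $H_K$ has a pure $\varepsilon$-relaxation with one equation, five inequalities and $O(L\log L\cdot2^{\log^*L})$ binary variables, as $\varepsilon\to0$. The same holds for the graphs of the sine and the cosine on $[0,2\pi]$, with three inequalities.*

**Proof.** Regard $Q$ as an integer variable fixed by an equation, and split each Gaussian integer into two integers. Then (a), each step of (b), and (c) require membership in one of three fixed semialgebraic sets with rational data. By Lemma 3.2, all integers involved have $O(p)$ bits. Applying Lemma 3.1 to these $J+2$ conditions, we describe the set $G$ of feasible $(Z,S,T)$ at cost $O(\varphi(p)\log p)$.

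Define
$$\Phi(Z,S,T)=\frac1Q\big(K\operatorname{Re}Z,\ K\operatorname{Im}Z,\ KS,\ 4\pi T\big).$$
In a solution with $w=e^{i\alpha/8}$ we have $(B_0/Q)^8=e^{i\alpha}+O(1/Q)$. By (c) and Lemma 3.2, the point $\Phi(Z,S,T)$ is within $O(p^52^{-p})$ of the point of $H_K$ with radius $KS/Q$ and angle $\alpha$.

Conversely, given $(r,\alpha)$, let $w=e^{i\alpha/8}$ and let $S$ be a nearest integer to $Qr/K$. Choose the remaining unknowns successively by rounding to a nearest integer or Gaussian integer. This solves (3.5), and the image under $\Phi$ is within $O(p^52^{-p})$ of the given point.

Proposition 2.1 with $p=2\lceil L\rceil+O(1)$ proves the first statement. For the second, take $K=1$, add the equation $S=Q$ before aggregating, and keep two coordinates of $\Phi$. $\square$

## 3.4 Comparison with Folding Constructions

Compared with folding, our constructions make two concessions. They use more binary variables, and Corollary 3.1 excludes the apex. We now show that some increase in binary variables and the exclusion of the apex are both necessary. The bounds allow real coefficients and any number of equations and continuous variables.

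Both proofs rest on the observation that few inequalities give few directions, no matter how many pieces there are. The count of faces used below is standard for extended formulations [5, 11].

**Lemma 3.3.** *Consider a feasible formulation in $\mathbb R^d$ with $m$ inequalities. There are unit vectors $g_1,\dots,g_N$ and affine functions $h_1,\dots,h_N$, with $N\le2^m+2d$, such that every nonempty $R_z$ equals*
$$\{x:\ g_i\cdot x\le h_i(z),\ 1\le i\le N\}.$$
*If the formulation is pure, we can take $N\le m+2d$.*

**Proof.** Treat $z$ as an unrestricted real vector, and project the resulting polyhedron onto $(x,z)$. The preimages of distinct facets are distinct faces, and a face is determined by its tight inequalities. So the projection is described by equations and at most $2^m$ inequalities. In the pure case the original $m$ inequalities suffice.

After row reduction, at most $d$ equations involve $x$, and we split each of them into two inequalities. The constraints that do not involve $x$ only affect whether $R_z$ is empty. We normalize the others. $\square$

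The second bound below also uses the count of sums of two binary vectors, which is familiar from the study of Sidon sets [17].

**Theorem 3.5.** *Suppose that an $\varepsilon$-relaxation of the unit circle has $v$ binary variables and $m$ inequalities, and let $N$ be as in Lemma 3.3. Then*
$$2^vN\ge\frac1{12\varepsilon},\qquad3^vN^8\ge\frac1{3000\varepsilon^2}.\tag{3.8}$$
*In particular, $v+m\ge L-6$ and $v\log3+8m\ge2L-31$.*

**Proof.** Call a point $x$ of the circle *good* if its unit tangent $t$ satisfies $|g_i\cdot t|\ge1/(2N)$ for all $i$. Each $g_i$ excludes arcs of total length $4\arcsin(1/(2N))\le\pi/N$. Hence the good points have total length at least $\pi$.

We claim that a piece $R_z$ containing a good point $x$ has diameter at most $\delta=12N\varepsilon$. For $y\in R_z$, we have $|y|\le1+\varepsilon$, and convexity gives $|x+y|\ge2(1-\varepsilon)$. These inequalities imply
$$1-5\varepsilon\le x\cdot y\le1+\varepsilon.$$
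Thus $y\mapsto x\cdot y$ has total variation at most $12\varepsilon$ around the boundary of the polygon $R_z$. If $R_z$ is a segment, we traverse it twice, and if it is a point there is nothing to prove.

Every edge is orthogonal to some $g_i$, so its unit direction $e$ satisfies $|e\cdot x|=|g_i\cdot t|\ge1/(2N)$. The perimeter is therefore at most $24N\varepsilon$, which proves the claim.

A set of diameter $\delta$ meets the circle in length at most $\pi\delta$. Covering the good points requires $2^v\pi\delta\ge\pi$. This is the first bound in (3.8).

For the second bound, consider a pair of independent normals $g_i,g_j$. Let $F_{ij}(z)$ be the solution $y$ of $g_i\cdot y=h_i(z)$ and $g_j\cdot y=h_j(z)$. This is an affine function of $z$, and every vertex of $R_z$ has this form. By the claim, each good point is within $\delta$ of $F_{ij}(z)$ for some $i$, $j$ and binary $z$. So for one of these maps, say $F$, the closed set
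$$E=\{x:\ |x|=1,\ |x-F(z)|\le\delta\text{ for some }z\in\{0,1\}^v\}$$
has length $\ell\ge\pi/N^2$.

Since $F(z)+F(z')$ depends only on $z+z'\in\{0,1,2\}^v$, the set $E+E$ is covered by $3^v$ discs of radius $2\delta$.

On the other hand, the map $(\theta,\theta')\mapsto e^{i\theta}+e^{i\theta'}$ has Jacobian $|\sin(\theta-\theta')|$, and every nonzero point has at most two preimages. For fixed $\theta$, this Jacobian is below $\ell/(4\pi)$ on a set of $\theta'$ of length at most $\ell/2$. The area formula gives
$$3^v\cdot4\pi\delta^2\ \ge\ \operatorname{area}(E+E)\ \ge\ \frac12\cdot\ell\cdot\frac\ell2\cdot\frac\ell{4\pi}\ \ge\ \frac{\pi^2}{16N^6}.$$
Hence $3^vN^8\ge\pi/(9216\varepsilon^2)\ge1/(3000\varepsilon^2)$. The final statements follow from $N\le2^m+4\le5\cdot2^m$. $\square$

With the $L/2+O(1)$ binary variables of [12], at least $L/2-O(1)$ inequalities are needed. Folding therefore has the right order of constraints for its number of binary variables. To reach $m=o(L)$ one needs $v\ge(2/\log3-o(1))L$, and $2/\log3>1.26$.

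The same lower bound on $v$ applies to pure formulations with $2^{o(L)}$ inequalities, because then $N\le m+4$. It goes beyond the bound $L/2-O(1)$ that comes from counting convex pieces [12, 18].

**Theorem 3.6.** *Let $K>0$. Suppose that a formulation with $m$ inequalities contains $\{x:\ x_3=\sqrt{x_1^2+x_2^2}\le K\}$, and that all of its feasible points satisfy (3.3). Then $m\ge L/2-3$, whatever the number of binary variables.*

**Proof.** Apply Lemma 3.3 with $d=3$. There are finitely many values $h_i(z)$, so we can choose $s\in(0,K]$ with $2s<|h_i(z)|$ whenever $h_i(z)\ne0$.

Let $x$ be a point of the unit circle, and choose $z$ with $(sx,s)\in R_z$. Let $r\ge0$ be minimal such that $(rsx,s)\in R_z$. By (3.3), we have $1-\varepsilon\le r\le1$.

By minimality, some inequality $i$ that involves the first two coordinates is tight at $(rsx,s)$. This point has norm less than $2s$, which forces $h_i(z)=0$. Thus $g_i\cdot(rx,1)=0$. We conclude that every point of the unit circle is within $\varepsilon$ of one of at most $N$ fixed lines.

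A strip of width $2\varepsilon$ meets the circle in length at most $2\arccos(1-2\varepsilon)\le2\pi\sqrt\varepsilon$. Hence $\varepsilon^{-1/2}\le N\le7\cdot2^m$, which gives the result. $\square$

# Chapter 4. Application to Optimal Power Flow

Consider a network with buses $\mathcal B$, branches $\mathcal E$ and voltages $e_j+if_j$. We scale the voltages so that their magnitudes are at most one. The balance equations and voltage limits of AC-OPF are linear in the quantities
$$c_{jj}=e_j^2+f_j^2\quad(j\in\mathcal B),\qquad c_{jk}=e_je_k+f_jf_k,\quad s_{jk}=e_jf_k-e_kf_j\quad(jk\in\mathcal E).\tag{4.1}$$
The nonconvex part of the problem is the requirement that $(c,s)$ come from a voltage vector. In [12] it is relaxed with two folding constructions per branch, which take $\Theta(|\mathcal E|L)$ constraints and continuous variables.

**Theorem 4.1.** *There is a pure formulation in the variables $(c,s)$ with one equation, $2|\mathcal B|+4|\mathcal E|$ inequalities and $O\big((|\mathcal B|+|\mathcal E|)\,L\,2^{\log^*L}\big)$ binary variables that has the following properties. Every vector of the form (4.1) with $e,f\in[-1,1]^{\mathcal B}$ is feasible. Every feasible vector is within $\varepsilon$, in each coordinate, of one vector of that form. The implied constant is absolute.*

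**Proof.** Let $Q$ be the least power of two with $Q\ge2/\varepsilon$. Introduce integers $E_j,F_j\in[-Q,Q]$, and let $C_{jj},C_{jk},S_{jk}$ be the integers obtained by substituting them in (4.1). By Lemma 3.1, this costs $O(\varphi(L))$ per bus and per branch. We aggregate all equations into one, as in Proposition 2.1, and impose
$$|c_{jj}-C_{jj}/Q^2|\le2/Q,\qquad|c_{jk}-C_{jk}/Q^2|\le2/Q,\qquad|s_{jk}-S_{jk}/Q^2|\le2/Q.$$
A feasible vector is then within $\varepsilon$, in each coordinate, of the vector generated by $(E/Q,F/Q)$.

Conversely, round each $e_j$ and $f_j$ to a nearest multiple of $1/Q$. Each product in (4.1) changes by at most $1/Q$, so all the inequalities hold. $\square$

Adding the linear constraints and the objective of AC-OPF gives a relaxation of that problem whose number of rows does not depend on $\varepsilon$. Angles are consistent around cycles because all branches use the same rounded voltages, so the helix construction is not needed here.

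# Chapter 5. Conclusions and Future Work

Folding constructions use logarithmically many binary variables, continuous variables and constraints. For fixed bounded polynomial constraints with rational data and absolute error, only the first of these counts has to grow with the accuracy. The other two can be reduced to zero and to $d+2$, using $O(L\,2^{\log^*L})$ binary variables. Our lower bounds show that the number of binary variables must then increase by a constant factor for the circle, and that a constant number of inequalities is impossible for relative error at the apex of the cone.

The main open question is whether the circle has a relaxation with $O(L)$ binary variables and $O(1)$ constraints. A negative answer would be hard to prove. A Boolean gate can be described by enumeration at constant cost, so circuits of linear size for integer multiplication would give such a relaxation through the proof of Theorem 3.2. A superlinear lower bound for the circle would therefore imply a superlinear circuit lower bound for multiplication. It is also open whether the extra factor $\log L$ for the helix can be removed.

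Finally, we make no claim about solver performance. The aggregated equation has coefficients far beyond floating point precision, and the formulations were not designed to have strong linear relaxations. Whether a single level of (3.1), left unaggregated, is useful in exact integer programming is a question for computational study.

# Bibliography

[1] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. 2nd ed. Springer, 2006.

[2] B. Beach, R. Burlacu, A. Bärmann, L. Hager, and R. Hildebrand. "Enhancements of discretization approaches for non-convex mixed-integer quadratically constraint quadratic programming: Part II". arXiv:2302.01164.

[3] B. Beach, R. Hildebrand, and J. Huchette. "Compact mixed-integer programming formulations in quadratic optimization". In: *Journal of Global Optimization* 84 (2022), pp. 869–912.

[4] P. Beame, S. Cook, and H. J. Hoover. "Log depth circuits for division and related problems". In: *SIAM Journal on Computing* 15 (1986), pp. 994–1003.

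[5] A. Ben-Tal and A. Nemirovski. "On polyhedral approximations of the second-order cone". In: *Mathematics of Operations Research* 26 (2001), pp. 193–205.

[6] D. Bienstock and G. Muñoz. "On linear relaxations of OPF problems". arXiv:1411.1120.

[7] G. H. Bradley. "Transformation of integer programs to knapsack problems". In: *Discrete Mathematics* 1 (1971), pp. 29–45.

[8] R. P. Brent and P. Zimmermann. *Modern Computer Arithmetic*. Cambridge University Press, 2010, Section 4.8.

[9] F. Glover. "Improved linear integer programming formulations of nonlinear integer problems". In: *Management Science* 22 (1975), pp. 455–460.

[10] F. Glover and E. Woolsey. "Converting the 0-1 polynomial programming problem to a 0-1 linear program". In: *Operations Research* 22 (1974), pp. 180–182.

[11] M. X. Goemans. "Smallest compact formulation for the permutahedron". In: *Mathematical Programming* 153 (2015), pp. 5–11.

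[12] G. Gomez Abejon. *Compact MIP Formulations of Nonlinear Constraints for the Optimal Power Flow Problem*. Master's thesis, Rice University, 2025.

[13] A. Gupte, S. Ahmed, M. S. Cheon, and S. Dey. "Solving mixed integer bilinear problems using MILP formulations". In: *SIAM Journal on Optimization* 23 (2013), pp. 721–744.

[14] G. H. Hardy and E. M. Wright. *An Introduction to the Theory of Numbers*. 6th ed. Oxford University Press, 2008.

[15] D. Harvey and J. van der Hoeven. "Integer multiplication in time $O(n\log n)$". In: *Annals of Mathematics* 193 (2021), pp. 563–617.

[16] A. Lempel, G. Seroussi, and S. Winograd. "On the complexity of multiplication in finite fields". In: *Theoretical Computer Science* 22 (1983), pp. 285–296.

[17] B. Lindström. "Determination of two vectors from the sum". In: *Journal of Combinatorial Theory* 6 (1969), pp. 402–407.

[18] M. Lubin, J. P. Vielma, and I. Zadik. "Mixed-integer convex representability". In: *Mathematics of Operations Research* 47 (2022), pp. 720–749.

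[19] F. W. J. Olver et al., eds. *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010.

[20] A. Schönhage. "Multiplikation großer Zahlen". In: *Computing* 1 (1966), pp. 182–196.

[21] J. P. Vielma and G. L. Nemhauser. "Modeling disjunctive constraints with a logarithmic number of binary variables and constraints". In: *Mathematical Programming* 128 (2011), pp. 49–72.
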